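# The Price of Consensus in Multi-task AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task AUC models write each annotator's scores as a common factor plus personal corrections, and read the common factor as the opinion of the crowd. We ask how good a consensus ranking this factor is. Pairwise losses pooled over several labelings are known to be inconsistent, but that does not say how much they lose. For the squared AUC loss on a shared pool of images, we determine the worst case exactly. If every annotator marks between a $\chi$ and a $1-\chi$ fraction of the images as positive, the consensus keeps at least the fraction $\chi/(2-\chi)$ of the best possible advantage over chance. This is tight, and no smooth convex pairwise loss with positive curvature at the origin does better. For annotators with equal positive rates, ridge-penalized personal factors raise the fraction towards one, at a rate that we also find exactly. With no assumption on the labels, the consensus mis-ranks at most five times as often as the best ranking, and the factor cannot be lowered below three. The exponential and squared hinge losses admit no such factor. The factor five comes from a structural fact: the Stieltjes transform of the consensus scores is bounded by that of the semicircle law.

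## Introduction

Annotators disagree about visual attributes such as *fashionable* or *open*. Yang et al. (2019) model this by treating each annotator as a task. Each task parameter is split into a common factor $\theta$, a group factor and a personalized factor, and all three are fitted with the squared surrogate of the Area Under the ROC Curve (AUC).

The factor $\theta$ is the natural scorer for a new user, about whom nothing is known. Its quality is therefore its average AUC over the annotators. **How does this AUC compare with that of the best single ranking?** There are two difficulties.

First, the AUC loss compares two images only when an annotator labels them differently. Divisive images enter more comparisons and are pulled towards the middle of the ranking. The squared loss also penalizes pairs that are ordered correctly by too wide a margin. It is not even clear that a positive vote helps an image.

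Second, the personal factors absorb part of each annotator's signal. This might clean the consensus, or it might distort it.

We study the case in which all annotators label the same images and the scores are unrestricted, so that no error is due to the features. Our contributions are the following. a) We show that personalization fills in the missing edges of the bipartite AUC graph. This yields the exact worst-case fraction of the optimal advantage that $\theta$ keeps (Theorems 1 and 2). b) Without personalization, we prove a semicircle bound on the scores. From it we obtain a mis-ranking guarantee that is independent of the numbers of images and annotators and of the class imbalance (Theorem 3). c) We show that monotone losses of unbounded slope have no such guarantee, and we extend the guarantees without personalization to approximate minimizers (Theorems 4 and 5).

## Related Work

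**AUC optimization and multi-task learning.** The model and the Laplacian form of its loss are from Yang et al. (2019), who analyze optimization and generalization. The split into a common and a task-specific part goes back at least to Evgeniou and Pontil (2004). For one annotator the squared AUC loss is consistent (Gao et al. 2013). We use its expression through class means and variances, as do Ying, Wen, and Lyu (2016). For several annotators, the average AUC is maximized by a weighted vote (Dembczyński, Kotłowski, and Hüllermeier 2012; Lukasik et al. 2025). That vote is our benchmark.

**Consistency of pairwise losses.** Our consensus problem is also the conditional problem of multi-label ranking, with labels in place of images. Duchi, Mackey, and Jordan (2010) and Gao and Zhou (2011) proved that the usual convex pairwise losses are inconsistent in such problems. Dembczyński et al. (2012) gave consistent univariate losses. Wu et al. (2021) found that pairwise losses nevertheless perform well, and explained this through generalization bounds. Struminsky, Lacoste-Julien, and Osokin (2018) quantify inconsistency for a different quadratic surrogate. We know of no earlier multiplicative comparison between the minimizer of the pooled squared AUC loss and the best ranking.

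**Rank aggregation.** Without personalization, $\theta$ is a least-squares ranking in the sense of Jiang et al. (2011). Theorem 3 is in the spirit of Coppersmith, Fleischer, and Rudra (2006), who show that sorting by weighted wins is a 5-approximation when all pairs carry the same total weight. Here the pairs carry unequal weights, which is the source of the problem.

## Model Formulation

We fix notation, state the model, and recall the best consensus.

### Notations

There are $n$ images, and $X,Z$ are independent uniformly random images. For functions on the images, $\langle f,g\rangle=\mathbb E[fg]$, $\|f\|^2=\langle f,f\rangle$ and $\delta f=f(X)-f(Z)$. A function is *centered* if its mean is zero. We write $\bar t=1-t$ and $t_\pm=\max(\pm t,0)$. The Laplacian of symmetric edge weights $w$ maps $h$ to the function $x\mapsto\mathbb E[w(x,Z)(h(x)-h(Z))]$.

### Problem Settings

User $i$ gives every image a label $y_i(x)\in\{0,1\}$, with positive rate $\chi_i=\mathbb Ey_i\in(0,1)$. Put $k_i=\chi_i\bar\chi_i$. The users have weights $\omega_i>0$ summing to one; rational weights amount to repeating users. The squared AUC loss is

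$$\ell_i(f)=k_i^{-1}\,\mathbb E\big[y_i(X)\bar y_i(Z)(1-\delta f)^2\big]=\langle y_i-f,\,L_i(y_i-f)\rangle .$$

Here $L_i$ is the Laplacian of the *AUC graph*, which joins differently labeled images with weight $1/k_i$. We study

$$\min_{\theta,G,P}\ \sum_i\omega_i\Big(\ell_i(\theta+G^{(i)}+P^{(i)})+\lambda_2\|G^{(i)}\|^2+\lambda_3\|P^{(i)}\|\Big)+\lambda_1\|\theta\|^2. \tag{1}$$

Up to rescaling the $\lambda_j$, this is the objective of Yang et al. (2019) with one-hot features and group number $\kappa=0$. Remark 3 explains the choice of $\kappa$.

We allow $\lambda_1\in[0,\infty)$ and $\lambda_2,\lambda_3\in(0,\infty]$, where an infinite value removes the factor. We take $\theta$ centered, which is automatic if $\lambda_1>0$. The case $\lambda_2=\lambda_3=\infty$ is the **pure consensus**. Its loss is $\mathcal L=\sum_i\omega_i\ell_i$, and its centered minimizer is unique.

### The Best Consensus

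Let $R(f)$ be one minus the weighted average AUC of $f$, with ties counted as one half. Let $A(f)=\frac12-R(f)$ be the *advantage over chance*. Write $R^*=\min R$ and $A^*=\max A$. Define

$$a(x,z)=\sum_i\frac{\omega_i}{k_i}\,y_i(x)\bar y_i(z),\qquad p(x)=\sum_i\frac{\omega_i}{k_i}\,y_i(x),$$

$$d(x,z)=a(x,z)+a(z,x),\qquad \nu(x,z)=\min\{a(x,z),a(z,x)\}.$$

Inside expectations, omitted arguments are $(X,Z)$. Then $\mathbb Ea=1$, and $d$ satisfies the triangle inequality. As Dembczyński et al. (2012) observe, $a(x,z)-a(z,x)=p(x)-p(z)$. Hence $d=|\delta p|+2\nu$, the vote $p$ is an optimal scorer, and

$$A(f)=\tfrac14\mathbb E[\delta p\,\operatorname{sgn}\delta f],\qquad A^*=\tfrac14\mathbb E|\delta p|, \tag{2}$$

$$R^*=\tfrac12\mathbb E\nu,\qquad R(f)-R^*\le\mathbb E\big[(\delta p)_+\,\mathbf 1\{\delta f\le0\}\big]. \tag{3}$$

## Optimization

This section describes the minimizers of (1). *All proofs are in the Supplementary Materials.*

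### The AUC Graph after Personalization

Given a minimizer, put

$$s_i=\frac1{\lambda_2}+\frac{2\|P^{(i)}\|}{\lambda_3},\qquad \tau_i=\frac{k_i}{k_i+s_i}\in(0,1].$$

**Proposition 1.** *Let $\Lambda_i$ be the Laplacian of the graph with weight $1$ between the two classes of user $i$, weight $s_i/(\chi_i+s_i)$ inside the positive class, and weight $s_i/(\bar\chi_i+s_i)$ inside the negative class. Then*

$$\sum_i\frac{\omega_i\tau_i}{k_i}(y_i-\chi_i)=\sum_i\frac{\omega_i\tau_i}{k_i}\Lambda_i\theta+\lambda_1\theta. \tag{4}$$

Personalization thus has two effects. It moves each AUC graph towards the complete graph, and it multiplies the weight of user $i$ by $\tau_i$.

### The Scores of the Pure Consensus

**Proposition 2 (Semicircle Bound).** *The pure consensus $f$ satisfies $|f|<1$. For all $b\ge1$ and both signs,*

$$\mathbb E\,\frac1{b\pm f}\ \le\ 2\big(b-\sqrt{b^2-1}\big)=\int_{-1}^1\frac{1}{b-t}\cdot\frac2\pi\sqrt{1-t^2}\,dt .$$

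The bound is sharp. For $\lambda_1=0$ and a single user of rate $(1-m)/2$, where $0<m<1$, the minus sign gives equality at $b=(1+m^2)/(2m)$.

Let $\Delta_i=\langle y_i,f\rangle/k_i$ be the gap between the mean scores of the two classes of user $i$. Put

$$c=\lambda_1+\sum_i\omega_i\Delta_i,\qquad D(x)=\lambda_1+\mathbb E\,d(x,Z).$$

**Proposition 3.** *The pure consensus $f$ has the following properties.*

1. *If $0\le\eta\le1$ and $\mathbb E\eta=q$, then $\langle\eta,f\rangle\le q\bar q$. Hence $\Delta_i\le1$, and $\mathbb E|f-t|\le(1+t^2)/2$ for $|t|\le1$.*
2. *At every image,*
$$D(1+f)=c+2\sum_i\omega_iy_i\Big(\frac1{\chi_i}-\Delta_i\Big),\qquad D(1-f)=c+2\sum_i\omega_i\bar y_i\Big(\frac1{\bar\chi_i}-\Delta_i\Big).$$
3. *We have $D(1-|f|)\ge c\ge\mathbb E[Df^2]$ and $\ \mathbb E\dfrac{f^2}{1-|f|}\le1$.*

**Remark 1.** The consensus ranks images by the ratio of the two expressions in 2), and every vote enters with a positive coefficient. So if the supporters of $x$ strictly include those of $z$, then $f(x)>f(z)$. This holds although the loss is not monotone.

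## Theoretical Analysis

### Advantage over Chance

Let $\tilde A$ and $\tilde A^*$ be the advantage and its maximum for user weights proportional to $\omega_i\tau_i$.

**Theorem 1 (Advantage Bound).** *Every minimizer of (1) satisfies*

$$\tilde A(\theta)\ge\frac{1-\rho}{1+\rho}\,\tilde A^*,\qquad\text{where }\ \rho=\max_i\ \tau_i\max(\chi_i,\bar\chi_i)<1 .$$

*In particular, the following hold for $0<\chi\le\frac12$.*

1. *If all rates lie in $[\chi,1-\chi]$, the pure consensus satisfies*
$$A(\theta)\ge\frac{\chi}{2-\chi}\,A^*.$$
2. *If all rates lie in $\{\chi,1-\chi\}$ and $\lambda_3=\infty$, then with $k=\chi\bar\chi$,*
$$A(\theta)\ge\frac{1+\chi k\lambda_2}{1+(2-\chi)k\lambda_2}\,A^*.$$

**Theorem 2 (Tightness).** *Let $\lambda_1=0$ and let $\chi\in(0,\frac12]$ be rational.*

1. *The constants in parts 1) and 2) of Theorem 1 are best possible, the latter for every $\lambda_2$.*
2. *In the pure consensus, replace $(1-t)^2$ by any convex loss $\phi$ that is $C^2$ near $0$ and has $\phi'(0)<0<\phi''(0)$. Then the infimum of $A(\theta)/A^*$ over instances with rates in $\{\chi,1-\chi\}$ is at most $\chi/(2-\chi)$.*

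So the pure consensus is never worse than chance, and the squared loss is worst-case optimal in this class of losses. For balanced users it keeps exactly one third of the advantage in the worst case. Ridge-penalized personal factors raise this to $(8+\lambda_2)/(8+3\lambda_2)$.

**Remark 2.** The reweighting in Theorem 1 cannot be dropped. Let $\lambda_3=\infty$ and $s=1/\lambda_2>0$. Take two equally weighted populations with rates $\chi_1,\chi_2$ such that $k_1\ne k_2$. Give them mean labels $\chi_1+v$ and $\chi_2-\beta v$, where $v\neq0$ is small and centered. If $\beta$ lies strictly between $k_2/k_1$ and $(k_2+s)/(k_1+s)$, the original and reweighted votes, once centered, are multiples of $v$ with opposite signs. Theorem 1 and (2) then give $A(\theta)<0$. With unequal rates, personalization can therefore push the consensus below chance.

**Remark 3.** For $\kappa\ge1$, the original model leaves the top $\kappa$ singular values of $G$ unpenalized, and $\theta$ keeps no positive fraction. If all users have the same labels $y$, then $\theta=0$, $P=0$ and $G^{(i)}=y$ attain objective value zero, while $A^*=\frac12$.

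### Mis-ranking Rate

The fraction in Theorem 1 vanishes as labels become rare. The next bound does not depend on the rates.

**Theorem 3 (Mis-ranking Bound).** *For all labels, all weights and all $\lambda_1\ge0$, the pure consensus satisfies*

$$R(\theta)\le5R^*.$$

*For $\lambda_1=0$, the inequality fails if $5$ is replaced by any constant below $3$.*

It may seem safer to stop penalizing wide margins by using the squared hinge $(1-t)_+^2$. This destroys the guarantee.

**Theorem 4.** *Let $\phi$ be convex, differentiable and nonincreasing, with $\phi(0)>0$, $\phi(+\infty)=0$ and $\phi'(-\infty)=-\infty$. Then the pure consensus problem with loss $\phi$ and $\lambda_1=0$ has instances and minimizers with arbitrarily large $R(\theta)/R^*$. This covers $e^{-t}$ and $(1-t)_+^2$.*

### Approximate Minimizers

**Theorem 5.** *Let $g$ be any scorer, for example a linear function of image features, and let $\mathcal E=\mathcal L(g)-\min\mathcal L$, with the minimum over all scorers. Then*

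$$R(g)\le33R^*+52\sqrt{\mathcal E}.$$

*If all rates lie in $[\chi,1-\chi]$ and $\gamma=\chi/(2-\chi)$, then also $A(g)\ge\gamma A^*-(1+\gamma)\sqrt{\mathcal E}$.*

**Remark 4.** In multi-label ranking, these bounds apply conditionally on each input and can then be averaged. In particular, the population minimizer of the normalized pairwise squared loss has at most five times the Bayes ranking risk, for any number of labels.

## Conclusion

On a shared pool of images, the pure consensus keeps a sharp fraction $\chi/(2-\chi)$ of the best advantage and mis-ranks at most five times as often as necessary. Ridge-penalized personal factors improve the first guarantee when users have equal positive rates. Otherwise they change whose consensus is computed. We have not determined the best constant in Theorem 3, which lies between 3 and 5. We also do not treat users who label different sets of images.

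# Supplementary Materials

## Structure of the Minimizers

### Proof of Proposition 1

Let $e_i=L_i(y_i-\theta-G^{(i)}-P^{(i)})$. Stationarity gives

$$G^{(i)}=\frac{e_i}{\lambda_2},\qquad P^{(i)}=\frac{2\|P^{(i)}\|}{\lambda_3}\,e_i,\qquad\sum_i\omega_ie_i=\lambda_1\theta .$$

The middle equation is trivial if $P^{(i)}=0$. Thus $G^{(i)}+P^{(i)}=s_ie_i$, and $e_i=(I+s_iL_i)^{-1}L_i(y_i-\theta)$.

Drop the index $i$. The operators $L$ and $\Lambda$ share the following orthogonal eigenspaces.

| Eigenspace | $L$ | $\Lambda$ |
|---|---|---|
| constants | $0$ | $0$ |
| multiples of $y-\chi$ | $1/k$ | $1$ |
| centered, supported on the positives | $1/\chi$ | $(k+s)/(\chi+s)$ |
| centered, supported on the negatives | $1/\bar\chi$ | $(k+s)/(\bar\chi+s)$ |

Hence $(I+sL)^{-1}L=\Lambda/(k+s)$ and $\Lambda y=y-\chi$. Since $1/(k+s)=\tau/k$, (4) follows. ∎

From now on, $L=\sum_i\omega_iL_i$. For the pure consensus $f$, equation (4) reads

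$$p(x)-\mathbb Ep=\mathbb E\big[d(x,Z)(f(x)-f(Z))\big]+\lambda_1f(x). \tag{5}$$

Equivalently, for every function $h$,

$$\mathbb E[a\,(1-\delta f)\,\delta h]=\lambda_1\langle f,h\rangle. \tag{6}$$

Flipping all labels replaces $f$ by $-f$ and $\delta p$ by $-\delta p$, and preserves $d$, $\nu$ and $D$. We call this *symmetry*.

### Proof of Proposition 2

Fix $b>\max f$ and take $h=1/(b-f)$ in (6). Then $\delta h=h(X)h(Z)\,\delta f$. Also $\langle f,h\rangle\ge0$, because $f$ is centered and $h$ increases with $f$. So some user $i$ satisfies

$$\mathbb E\big[y_i(X)\bar y_i(Z)\,h(X)h(Z)\,(\delta f-(\delta f)^2)\big]\ge0 .$$

Consider the law on images with density $h/\mathbb Eh$. Under this law, let $\Delta'$ be the gap between the class means of $f$ for this user. Let $V_\pm$ be the class variances, and let $m$ be the mass of the larger class. The inequality says that $V_++V_-\le\Delta'-\Delta'^2$. Hence the variance of $f$ under this law is at most

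$$m\bar m\Delta'^2+m(\Delta'-\Delta'^2)=m\Delta'-(m\Delta')^2\le\tfrac14 .$$

Put $H(b)=1/\mathbb Eh$. Under the same law, $b-f$ has mean $H$ and second moment $H\,\mathbb E(b-f)=Hb$. Therefore $Hb-H^2\le\frac14$, that is,

$$(2H-b)^2\ge b^2-1 .$$

On the interval $b>\max(1,\max f)$, the continuous function $2H-b$ thus has no zero. It is positive for large $b$, since $H\ge b-\max f$. So $2H\ge b+\sqrt{b^2-1}$ on the whole interval.

If $\max f\ge1$, letting $b\downarrow\max f$ gives $H\to0$, a contradiction. Hence $\max f<1$, and the bound on $\mathbb Eh=1/H$ follows for $b>1$. Continuity gives $b=1$, and symmetry gives the statements for $-f$. ∎

### Proof of Proposition 3

**Proof of 1).** Suppose first that $0<q<\frac12$. Put $\Delta=\langle\eta,f\rangle/(q\bar q)$, $m=1-2q$ and $b=(1+m^2)/(2m)$. The means of $f$ weighted by $\eta$ and by $\bar\eta$ are $\bar q\Delta$ and $-q\Delta$. Jensen's inequality and Proposition 2 give

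$$\frac q{b-\bar q\Delta}+\frac{\bar q}{b+q\Delta}\le2\big(b-\sqrt{b^2-1}\big)=2m .$$

The left side is strictly increasing for $0\le\Delta<b/\bar q$. It equals $2m$ at $\Delta=1$, because $b-\bar q=q/m$ and $b+q=\bar q/m$. Thus $\Delta\le1$.

The case $q=\frac12$ follows by scaling $\eta$ and taking a limit. The case $\frac12<q<1$ follows by using $\bar\eta$ and $-f$, and $q\in\{0,1\}$ is trivial.

Taking $\eta=y_i$ gives $\Delta_i\le1$. Taking $\eta=\mathbf 1\{f>t\}$ gives $\mathbb E(f-t)_+\le q(1-q-t)\le(1-t)^2/4$. Finally, $\mathbb E|f-t|=t+2\mathbb E(f-t)_+$.

**Proof of 2).** We have $D=\lambda_1+\sum_i\omega_i(y_i/\chi_i+\bar y_i/\bar\chi_i)$. Equation (5) gives

$$Df=\sum_i\omega_i\Big(\frac{y_i}{\chi_i}-\frac{\bar y_i}{\bar\chi_i}+\Delta_i(1-2y_i)\Big).$$

Add and subtract these two expressions.

**Proof of 3).** Parts 1) and 2) give $D(1-|f|)\ge c$. For centered $h$, expanding the quadratic form gives

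$$\langle h,Lh\rangle+\lambda_1\|h\|^2=\mathbb E[Dh^2]+2\sum_i\frac{\omega_i}{k_i}\langle y_i,h\rangle^2\ \ge\ \mathbb E[Dh^2]. \tag{7}$$

For $h=f$, the left side equals $\langle p,f\rangle=\sum_i\omega_i\Delta_i\le c$ by (5). Hence

$$c\ge\mathbb E[Df^2]\ge c\,\mathbb E\frac{f^2}{1-|f|}.$$

If $f\ne0$ then $c>0$ and we may divide. If $f=0$ the claim is trivial. ∎

## Analysis of the Advantage

For a scorer $g$ and $\gamma\in[0,1]$, define

$$\Phi(u)=\tfrac14\mathbb E[\delta u\,\operatorname{sgn}\delta g]-\tfrac\gamma4\mathbb E|\delta u| .$$

This functional is positively homogeneous, superadditive, and unchanged by adding constants.

**Lemma 1.** *Let $\Lambda$ be the Laplacian of Proposition 1 for a user of rate $\chi\in(0,1)$ and any $s\ge0$. Put $k=\chi\bar\chi$, $\tau=k/(k+s)$ and $M=\max(\chi,\bar\chi)$. If $\gamma\le(1-\tau M)/(1+\tau M)$, then $\Phi(\Lambda g)\ge0$.*

*Proof.* Up to a constant, $g$ is a nonnegative combination of indicators of its upper level sets. So it suffices to treat $u=\Lambda\mathbf 1_S$ for one such set $S$.

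Let $S$ have mass $q$, and let it contain fractions $\alpha$ of the positives and $\beta$ of the negatives. Put $r_1=\chi^2/(\chi+s)$ and $r_0=\bar\chi^2/(\bar\chi+s)$. The values of $u$ are:

| | positives | negatives |
|---|---|---|
| in $S$ | $\bar q-r_1\bar\alpha$ | $\bar q-r_0\bar\beta$ |
| outside $S$ | $r_1\alpha-q$ | $r_0\beta-q$ |

The edge weights are nonnegative, so $u\ge0$ on $S$ and $u\le0$ outside it. The weight of the cut is

$$K=\langle u,\mathbf 1_S\rangle=-\langle u,\mathbf 1_{S^c}\rangle=k(\alpha\bar\beta+\bar\alpha\beta)+s(r_1\alpha\bar\alpha+r_0\beta\bar\beta).$$

Pairs separated by $S$ contribute $2K$ to both expectations in $\Phi(u)$. The other pairs contribute $2N$ to $\mathbb E|\delta u|$, where

$$N=k\big(\alpha\beta\,|r_1\bar\alpha-r_0\bar\beta|+\bar\alpha\bar\beta\,|r_1\alpha-r_0\beta|\big).$$

Thus $2\Phi(u)\ge(1-\gamma)K-(1+\gamma)N$, and it remains to prove $N\le\tau MK$.

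Direct calculation gives $(k+s)r_1=\chi(k+sr_1)$ and $(k+s)r_0=\bar\chi(k+sr_0)$. So for $t,t'\ge0$,

$$(k+s)|r_1t-r_0t'|\le M\big(k\max(t,t')+s(r_1t+r_0t')\big).$$

Applying this to both terms of $N$ yields

$$\frac{N}{\tau M}\le k\big(\alpha\beta\max(\bar\alpha,\bar\beta)+\bar\alpha\bar\beta\max(\alpha,\beta)\big)+s(r_1\alpha\bar\alpha+r_0\beta\bar\beta).$$

If $\alpha\ge\beta$, the first bracket is $\alpha\bar\beta(\beta+\bar\alpha)\le\alpha\bar\beta$. Otherwise it is at most $\bar\alpha\beta$. In both cases the right side is at most $K$. ∎

### Proof of Theorem 1

Take $g=\theta$ and $\gamma=(1-\rho)/(1+\rho)$. Then $\Phi(\theta)\ge0$, and Lemma 1 gives $\Phi(\Lambda_i\theta)\ge0$ for all $i$. By superadditivity, $\Phi$ is nonnegative on the right side of (4).

The left side of (4) is a positive multiple of the centered vote for the weights $\omega_i\tau_i$. So (2) gives $\tilde A(\theta)-\gamma\tilde A^*\ge0$.

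In case 1), all $\tau_i$ equal $1$. In case 2), all equal $k\lambda_2/(1+k\lambda_2)$. In both cases $\tilde A=A$, and substitution gives the constants. ∎

### Proof of Theorem 2

**Proof of 1).** Let $s=1/\lambda_2\ge0$, and choose a large $n$ with $\chi n$ an integer. Fix a set $Y$ of mass $1-\chi$ and an image $x_0\in Y$. The labelings $\mathbf 1_Y$ and $\mathbf 1_{Y^c}$ have the same Laplacian $\Lambda$, which is invertible on centered functions.

Choose a centered injective function $f_0$, close to $\mathbf 1_{\{x_0\}}-1/n$, that ranks $x_0$ first, then $Y^c$, then the rest of $Y$. Put $v=\sigma\Lambda f_0$, with $\sigma>0$ so small that $0\le\chi+v\le1$. The polytope $\{\eta:0\le\eta\le1,\ \mathbb E\eta=\chi\}$ has $0/1$ vertices. So $\chi+v$ is the mean label of a finite population of users of rate $\chi$.

Give this population total weight $\epsilon$. Give each of $\mathbf 1_Y$ and $\mathbf 1_{Y^c}$ weight $(1-\epsilon)/2$. The votes of these two users cancel, so $p-\mathbb Ep=\epsilon v/k$. Equation (4) becomes

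$$\epsilon v=\big((1-\epsilon)\Lambda+\epsilon\Lambda'\big)\theta$$

for a fixed Laplacian $\Lambda'$. Hence $\theta/\epsilon\to\sigma f_0$. For small $\epsilon$, the scorers $\theta$ and $f_0$ induce the same order, and (2) gives

$$\frac{A(\theta)}{A^*}=\frac{\mathbb E[\delta(\Lambda f_0)\operatorname{sgn}\delta f_0]}{\mathbb E|\delta(\Lambda f_0)|}.$$

Let $f_0\to\mathbf 1_{\{x_0\}}-1/n$ with its order fixed. Use the proof of Lemma 1 for the user $\mathbf 1_Y$ and $S=\{x_0\}$. There $u$ is larger on $Y\setminus S$ than on $Y^c$, while $f_0$ orders these sets the other way. So the ratio tends to $(K-N)/(K+N)$. Here $\beta=0$, and $\alpha\to0$ as $n\to\infty$. Therefore

$$\frac NK=\frac{kr_1\bar\alpha}{k+sr_1\bar\alpha}\longrightarrow\frac{kr_1}{k+sr_1}=\tau(1-\chi)=\rho .$$

**Proof of 2).** Use the same instances with $s=0$. At $\epsilon=0$ and $\theta=0$, the gradient of the $\phi$-loss vanishes and its Hessian is $\phi''(0)\Lambda/k$. The derivative of the gradient in $\epsilon$ is $\phi'(0)v/k$. The implicit function theorem gives a centered stationary point

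$$\theta=-\epsilon\,\frac{\phi'(0)}{\phi''(0)}\,\sigma f_0+o(\epsilon).$$

The loss is convex, and strictly convex on centered functions near this point. So this is the unique centered minimizer. It induces the order of $f_0$, and the calculation in 1) applies. ∎

## Analysis of the Mis-ranking Rate

Let $f$ be the pure consensus, and put $W(t)=1-\mathbb E|f-t|$. By Proposition 3, $W(t)\ge(1-t^2)/2$ for $|t|\le1$.

**Lemma 2.** *Let $u,v$ be images with $\Gamma=p(u)-p(v)>0$, and let $\nu_0=\nu(u,v)$. For every $t$,*

$$\begin{aligned}W(t)\,\Gamma\le{}&2\,\mathbb E\big[(t-f(Z))_+\min\{\nu(u,Z),\nu_0\}\big]+2\,\mathbb E\big[(f(Z)-t)_+\min\{\nu(v,Z),\nu_0\}\big]\\&+D(u)(f(u)-t)+D(v)(t-f(v)).\end{aligned}$$

*Proof.* Subtracting (5) at $v$ from (5) at $u$ gives

$$\Gamma=\mathbb E\big[(d(u,Z)-d(v,Z))(t-f(Z))\big]+D(u)(f(u)-t)+D(v)(t-f(v)).$$

By the triangle inequality, $d(u,z)-d(v,z)\le d(u,v)=\Gamma+2\nu_0$. Since $d=|\delta p|+2\nu$, the same difference is also at most $\Gamma+2\nu(u,z)$. Likewise, $d(v,z)-d(u,z)\le\Gamma+2\min\{\nu(v,z),\nu_0\}$. Apply these bounds according to the sign of $t-f(z)$, and move $\Gamma\,\mathbb E|f-t|$ to the left. ∎

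### Proof of Theorem 3

**Upper bound.** Call $(u,v)$ *bad* if $p(u)>p(v)$ and $f(u)\le f(v)$. Put $w=|f(u)-f(v)|<2$ and

$$J_\pm=\mathbb E\frac{f_\pm^2}{1-f_\pm}.$$

By Proposition 3, $J_++J_-\le1$. For each bad pair we show that $\Gamma\le2(2-w)\nu_0$ plus a remainder, and we bound the total of the remainders.

*Case 1: $f(u)\le0\le f(v)$.* Let $\mu=\min(|f(u)|,|f(v)|)$. The triangle inequality gives $D(u)+D(v)\ge d(u,v)\ge2\nu_0$. Since $\mathbb E|f|\le\frac12$, Lemma 2 at $t=0$ gives $\Gamma/2\le\nu_0-2\mu\nu_0$. As $w\le1+\mu$, we obtain $\Gamma\le2(2-w)\nu_0$, with no remainder.

*Case 2: $0<f(u)\le f(v)$.* Take $t=f(u)$ and write $W=W(t)$. Note that $1+t\le2-w$, and that the last two terms in Lemma 2 are nonpositive. If $W\ge\frac12$, the lemma gives $\Gamma\le2\nu_0(1-W)/W\le2\nu_0$, with no remainder.

Suppose $W<\frac12$. In Lemma 2, bound the first minimum by $t^2\nu(u,Z)+(1-t^2)\nu_0$ and the second by $\nu_0$. Since $\mathbb E(t-f)_+\ge t$,

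$$W\Gamma\le2(1-W-t^3)\nu_0+2t^2B(u),\qquad B(u):=\mathbb E\big[\nu(u,Z)(f(u)-f(Z))_+\big].$$

We have

$$(2+t)W\ge\tfrac12(2+t)(1-t^2)=1-t^3+\tfrac12t(1-t)^2\ge1-t^3 .$$

Thus $1-W-t^3\le(1+t)W$, and

$$\Gamma\le2(2-w)\nu_0+\frac{2t^2}{W}B(u).$$

For fixed $u$, all partners $v$ lie in $\{f\ge t\}$. Let $q$ be the mass of this set and $m\ge t$ the mean of $f$ on it. Then $W=1-t-2q(m-t)$, and $m\le1-q$ by Proposition 3. If $q\ge\frac12$, then

$$W=1-2qm+t(2q-1)\ge1-2q\bar q\ge\tfrac12,$$

contrary to our assumption. So $q<\frac12$, which gives $W\ge1-m$. Jensen's inequality now yields

$$\frac{qt^2}{W}\le\frac{qm^2}{1-m}\le J_+ .$$

The remainders in this case therefore contribute at most $2J_+\mathbb EB=J_+\mathbb E[\nu|\delta f|]$ to the expectation over pairs.

*Case 3: $f(u)\le f(v)<0$.* By symmetry the same bound holds, with remainders contributing at most $J_-\mathbb E[\nu|\delta f|]$.

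At most one orientation of each pair is bad. Summing the three cases gives

$$\mathbb E\big[(\delta p)_+\mathbf 1\{\delta f\le0\}\big]\le\mathbb E\big[\nu(2-|\delta f|)\big]+(J_++J_-)\,\mathbb E\big[\nu|\delta f|\big]\le2\,\mathbb E\nu=4R^*. \tag{8}$$

By (3), $R(f)\le5R^*$.

**Lower bound.** Fix $e\in(0,\frac14)$ and a rational $q\in(0,2e)$. Let $T$ have mass $q$ and contain an image $x_0$. Take three users with positive sets $T$, $\{x_0\}$ and $\{x_0\}^c$, and with weights $1-\beta$, $\beta(1-e)$ and $\beta e$. Ranking $x_0$ first and the rest of $T$ next shows that $R^*\le\beta e$.

By uniqueness, $f$ is constant on $T\setminus\{x_0\}$ and on $T^c$. We have

$$(1-\beta)(1-\Delta_1)^2\le\mathcal L(f)\le\mathcal L(\mathbf 1_T)\le4\beta,$$

so $\Delta_1=1-O(\sqrt\beta)$ uniformly in $n$. Since $|f|<1$, the two constants are $\bar q\Delta_1+O(1/n)$ and $-q\Delta_1$. Stationarity at $x_0$ reads

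$$\beta(1-e)(1-f(x_0))-\beta e(1+f(x_0))=O(1/n).$$

Fix a small $\beta$ and let $n\to\infty$. Then $f(x_0)\to1-2e$, and $0<1-2e<\bar q$. So $x_0$ is eventually ranked below the rest of $T$ and above $T^c$. Hence

$$\liminf_{n\to\infty}\frac{R(f)}{R^*}\ge\frac{(1-e)q+e\bar q}{e}.$$

The right side tends to $3-4e$ as $q\uparrow2e$. Let $e\to0$. ∎

### Proof of Theorem 4

Put $\psi=-\phi'\ge0$. Fix $e\in(0,\frac12)$ and $b>0$ with $\phi(b)>0$. Choose an integer $N$ with $e\,\psi(-Nb)>6\psi(0)$.

The images consist of $x_0$ and levels $T_0,\dots,T_N$. The two end levels have $Nm$ images each, and the others have $m$ each. Every level has mass at least $1/(3N)$, and the end levels have mass at least $\frac13$.

For $j=1,\dots,N$, a user of weight $(1-\beta)/N$ marks $\{x_0\}\cup T_j\cup\dots\cup T_N$ as positive. Two more users mark $\{x_0\}$ and $\{x_0\}^c$, with weights $\beta(1-e)$ and $\beta e$. Again $R^*\le\beta e$. These two users make the loss coercive modulo constants. By convexity and averaging over permutations within levels, it has a minimizer $f$ that is constant on each level.

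Giving $T_j$ the score $jM$ and $x_0$ the score $NM$ costs at most $\phi(M)+\beta\phi(-NM)$, for any $M>0$. So the minimum tends to zero as $\beta\to0$, uniformly in $m$. The loss of user $j$ is at least $(3N)^{-2}\phi(f(T_j)-f(T_{j-1}))$. We can therefore fix $\beta$ so that $f(T_j)-f(T_{j-1})\ge b$ for all $j$ and all $m$. Take $m\ge1/\beta$.

Suppose $f(x_0)\ge f(T_N)$, and differentiate the loss in $f(x_0)$. The users who mark $x_0$ as positive contribute at least $-(1/m+\beta)\psi(0)\ge-2\beta\psi(0)$. The remaining user contributes at least $\beta e\,\psi(-Nb)/3>2\beta\psi(0)$. This contradicts stationarity.

Thus $f(x_0)<f(T_N)$, so $R(f)\ge\beta(1-e)/3$. The ratio is at least $(1-e)/(3e)$, which is unbounded as $e\to0$. ∎

### Proof of Theorem 5

Let $f$ be the pure consensus with $\lambda_1=0$. Center $g$ and put $\varepsilon=g-f$. Then $\mathcal E=\langle\varepsilon,L\varepsilon\rangle=\mathbb E[a(\delta\varepsilon)^2]$.

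**Advantage.** By (5), $p-\mathbb Ep=Lg-L\varepsilon$. Lemma 1 with $s=0$ gives $\Phi(Lg)\ge0$. Also $\mathbb E|L\varepsilon|\le2\mathbb E[a|\delta\varepsilon|]\le2\sqrt{\mathcal E}$. Hence

$$A(g)-\gamma A^*=\Phi(p)\ge\Phi(-L\varepsilon)\ge-\tfrac{1+\gamma}2\,\mathbb E|L\varepsilon|\ge-(1+\gamma)\sqrt{\mathcal E}.$$

**Mis-ranking.** We may assume $R^*<1/33$. The function $h(x)=\frac12\mathbb E\operatorname{sgn}(p(x)-p(Z))$ satisfies $\langle h,Lf\rangle=A^*$ and $\langle h,Lh\rangle\le1$. By Cauchy–Schwarz,

$$c=\langle f,Lf\rangle\ge(A^*)^2>(31/66)^2 .$$

Apply (3) to $g$. By (8), the pairs that are bad for $f$ contribute at most $4R^*$. Every other contributing pair has $\Gamma>0$ and $0<f(u)-f(v)\le|\varepsilon(u)|+|\varepsilon(v)|$.

For such a pair, use Lemma 2 with $t$ the point of $[f(v),f(u)]$ nearest to zero. Since $|f|<1$ and $W(t)\ge(1-t^2)/2$,

$$\Gamma\le\frac{4\,\mathbb E\nu(u,Z)}{1-f(v)_+}+\frac{4\,\mathbb E\nu(v,Z)}{1-f(u)_-}+2\,\frac{D(u)(f(u)-t)+D(v)(t-f(v))}{1-t^2}.$$

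By Proposition 3, the first two terms contribute at most

$$8R^*\Big(2+\mathbb E|f|+\mathbb E\frac{f^2}{1-|f|}\Big)\le28R^*.$$

For the last term, note that $t\in\{0,f(u),f(v)\}$ and $D(1-|f|)\ge c$. In each case the term is at most $2D(u)D(v)(f(u)-f(v))/c$. Using $\mathbb ED=2$ and (7), its contribution is at most

$$\frac8c\,\mathbb E[D|\varepsilon|]\le\frac{8\sqrt{2\mathcal E}}{c}\le52\sqrt{\mathcal E}.$$

Adding the contributions gives $R(g)-R^*\le32R^*+52\sqrt{\mathcal E}$. ∎
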